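\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp convergence radii for the proximal Gauss-Newton method under an affine invariant majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal Gauss-Newton method for least squares problems with a convex penalty is examined near a stationary point where the derivative is invertible. The known convergence radii decrease with the condition number $\kappa$ of this derivative. We show that the local convergence theorem survives when its majorant condition is weakened to the affine invariant one of Newton's theory, and that $\kappa$ then cannot be removed: we find the best possible radius and residual condition in this theorem. For zero-residual problems we also treat each penalty separately. If a certain curvature $\mu$ of the penalty exceeds the initial second derivative $L$ of the majorant function, the worst-case radius is bounded below independently of $\kappa$. If $\mu<L$, the lower limit of $\kappa$ times this radius is $4/(L-\mu)$. For a ball constraint with $\mu=L$ and the Lipschitz majorant, in dimension at least two, the radius is asymptotic to $L^{-1}(48/(\kappa\log\kappa))^{1/3}$.
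\end{abstract}

\section{Introduction}\label{sec:int}

Let $\X$ and $\Y$ be real Hilbert spaces and let $\Omega\subseteq\X$ be open. Our subject is the {\it penalized nonlinear least squares} problem
\begin{equation}\label{eq:p}
\min_{x\in\Omega}\;\frac12\|F(x)\|^2+J(x),
\end{equation}
with $F:\Omega\to\Y$ of class $C^1$ and $J:\X\to\R\cup\{+\infty\}$ proper, convex and lower semicontinuous. Salzo and Villa \cite{SV} proposed to solve it by the proximal Gauss-Newton method
\begin{equation}\label{eq:pgn}
x_{k+1}=\prox_J^{H(x_k)}\big(x_k-F'(x_k)^\dagger F(x_k)\big),\qquad H(x):=F'(x)^*F'(x),
\end{equation}
and applied it to constrained nonlinear equations. Bouza Allende and Gon\c calves \cite{BG} proved its convergence near a stationary point $x_*$ under the majorant condition
\begin{equation}\label{eq:old}
\beta\,\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\sigma(x))-f'(\tau\sigma(x)),\qquad \tau\in[0,1],
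\end{equation}
where $\beta=\|F'(x_*)^\dagger\|$ and $\sigma(x)=\|x-x_*\|$. Put $L=D^+f'(0)$ and $c=\|F(x_*)\|$. The condition number $\kappa=\beta\|F'(x_*)\|$ enters their theorem twice. The residual must satisfy $[(1+\sqrt2)\kappa+1]c\beta L<1$, and the radius decreases with $\kappa$ even for $c=0$; in the Lipschitz case it is then asymptotic to $2/(\kappa L)$. As observed in \cite[Remark~2]{BG}, the classical radius is not recovered for $J=0$.

If $J=0$ and $F'(x_*)$ is invertible, \eqref{eq:pgn} is Newton's method. Its optimal radius \cite{Fe,Wa} is independent of $\kappa$, and requires only the {\it affine invariant} condition
\begin{equation}\label{eq:ai}
\big\|F'(x_*)^{-1}[F'(x)-F'(x_*+\tau(x-x_*))]\big\|\le f'(\sigma(x))-f'(\tau\sigma(x)),\qquad \tau\in[0,1].
\end{equation}
Conditions of this kind are unaffected by a rescaling of the equations \cite{DH}, and Smale's constant $\gamma$ \cite{Sm} gives one of them. The left-hand side of \eqref{eq:ai} never exceeds that of \eqref{eq:old}, and it can be $\kappa$ times smaller.

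Our purpose is to find out how much of this invariant theory survives a penalty. We first prove the theorem of \cite{BG} under \eqref{eq:ai}, with better constants, and construct examples showing that these constants are final. In terms of $c$, the sharp residual condition is $\kappa c\beta L<1$. For $c=0$, Newton's error bound is multiplied by the Kantorovich constant $(\kappa+\kappa^{-1})/2$, and the Lipschitz radius becomes $4/[(\kappa+4+\kappa^{-1})L]$. So, for large $\kappa$, the zero-residual radius of \cite{BG} can be doubled, and under \eqref{eq:ai} nothing more can be gained.

We then ask which penalties cause the loss. For zero-residual problems and a fixed $J$, the answer depends on a number $\mu$, which for a smooth convex constraint in $\R^n$ is the least principal curvature at $x_*$. If $\mu>L$, there is a convergence ball common to all condition numbers. If $\mu<L$, there is none. For the Lipschitz majorant and a ball constraint of radius $1/\mu$ with $x_*$ on its boundary, in dimension at least two, the worst-case radius $r_J(\kappa)$ has three regimes as $\kappa\to\infty$:
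\[
r_J(\kappa)\sim\frac{4}{(L-\mu)\kappa}\ \ (\mu<L),\qquad
r_J(\kappa)\sim\frac1L\Big(\frac{48}{\kappa\log\kappa}\Big)^{1/3}\ \ (\mu=L),\qquad
\inf_\kappa r_J(\kappa)>0\ \ (\mu>L).
\]
All our optimality statements concern the class defined by \eqref{eq:ai}. We do not assert them for the smaller class defined by \eqref{eq:old}.

The closest earlier works are \cite{BG}, \cite{SV}, where the optimality of the radius is left unproved, and \cite{AM}, where the radius is enlarged with the help of a center majorant. Without a penalty, optimal radii for zero residual are given in \cite{Fe,FGO,Wa}. Conditioning also appears in the analysis of the Riemannian Gauss-Newton method \cite{BV}, while the recent lower bounds of \cite{YG} concern complexity rather than radii. We know of no earlier sharp radius for \eqref{eq:pgn} under \eqref{eq:ai}. Several of our tools are borrowed. Estimating a proximal step through the monotonicity of $\partial J$ is standard, see for instance \cite{LSS}. One example is a variant of Rosenbrock's function \cite{Ro}. The comparison of $\mu$ with $L$ is in the spirit of Polyak's theorem \cite{Po} that a regular smooth map sends small balls onto convex sets.

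The remainder of this section fixes notation. Section~\ref{sec:pre} collects facts on positive operators and on the proximal step. The main theorems are stated at the beginning of Section~\ref{sec:main}, and are proved after a study of the majorant function and of its relation to $F$ and $J$. Section~\ref{sec:sp} treats the Lipschitz condition, including the critical ball, and Smale's condition.

\subsection{Notation and auxiliary results}

We write $B(a,r)$ and $B[a,r]$ for open and closed balls, $\mathcal L(\X)$ for the bounded operators on $\X$, and $\iota_C$ for the indicator function of a set $C$. For $\kappa\ge1$ we put
\[
K=K(\kappa):=\frac{\kappa+\kappa^{-1}}2 .
\]
A {\it majorant function} is a $C^1$ function $f:[0,R)\to\R$, $0<R\le+\infty$, such that
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing.
\end{itemize}
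With it we associate $L:=D^+f'(0)$, $\nu:=\sup\{t\in[0,R):f'(t)<0\}>0$ and
\[
\omega(t):=f'(t)+1,\qquad e(t):=tf'(t)-f(t)=\int_0^ts\,\omega'(s)\,ds,\qquad p(t):=\frac{e(t)}{1-\omega(t)}\quad(t<\nu).
\]
Here $\omega'$ is the right derivative, which is positive and nondecreasing on $(0,R)$.

\begin{proposition}\label{pr:conv}
For $\tau\in[0,1]$, the quotient $[\omega(t)-\omega(\tau t)]/t$ is nondecreasing in $t\in(0,R)$ and tends to $(1-\tau)L$ as $t\to0$. In particular, $\omega(t)-\omega(\tau t)$ is nondecreasing and is at least $(1-\tau)Lt$.
\end{proposition}
\begin{proof}
The slope of a chord of a convex function is nondecreasing in both endpoints, and $\omega(t)/t\to L$.
\end{proof}

\section{Preliminary}\label{sec:pre}

This section recalls how far a positive operator can turn a vector, and how the proximal step is characterized.

\subsection{The Kantorovich inequality}

The next lemma is a form of the Kantorovich inequality, see \cite{GR}, together with its converse.

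\begin{lemma}\label{lem:kant}
Let $\kappa\ge1$.
\begin{itemize}
\item[{\bf i)}] If $W$ is selfadjoint and $I\le W\le\kappa^2I$, then for all $y$
\[
\|Wy\|^2+\kappa^2\|y\|^2\le(1+\kappa^2)\ip{Wy}{y},\qquad \|Wy\|\,\|y\|\le K\ip{Wy}{y}.
\]
The first relation is an equality for $W=\operatorname{diag}(1,\kappa^2)$. The second also holds for positive multiples of $W$.
\item[{\bf ii)}] If $a,b\in\X\setminus\{0\}$ and $\|a\|\|b\|\le K\ip ab$, then $Wa=b$ for some positive selfadjoint invertible $W$ with $\|W\|\|W^{-1}\|\le\kappa^2$.
\end{itemize}
\end{lemma}
\begin{proof}
The first relation in {\bf i} says that $(W-I)(\kappa^2I-W)\ge0$. The second follows because the left-hand side of the first is at least $2\kappa\|Wy\|\|y\|$.

In {\bf ii}, a multiple of $I$ will do if $a$ and $b$ are parallel. Otherwise the cosine of their angle is $1/K(k)$ for some $k\in(1,\kappa]$. The vectors $(k,1)$ and $(1,k)$ make the same angle. So $a$ and $b$ are positive multiples of these vectors in some orthonormal basis of their span. Take $\operatorname{diag}(1,k^2)$ in this basis, extend it by the identity, and multiply by a suitable positive number.
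\end{proof}

\subsection{The proximal Gauss-Newton method}

Let $H$ be positive, selfadjoint and invertible. The point $\prox_J^H(y)$ is the minimizer of $J(x)+\frac12\ip{H(x-y)}{x-y}$. It depends continuously on $y$, and
\begin{equation}\label{eq:prox}
x'=\prox_J^H(y)\iff H(y-x')\in\partial J(x');
\end{equation}
see \cite[Section~3.3]{SV}. Hence, if $F'(x)$ is invertible, the iterate $x_+$ that follows $x$ in \eqref{eq:pgn} is the only point with
\begin{equation}\label{eq:opt}
-F'(x)^*[F(x)+F'(x)(x_+-x)]\in\partial J(x_+).
\end{equation}
A point $x$ is {\it stationary} if $-F'(x)^*F(x)\in\partial J(x)$. By \eqref{eq:opt}, a stationary point with invertible derivative is a fixed point of the method.

\section{Local analysis for the proximal Gauss-Newton method}\label{sec:main}

We state three theorems. The first gives a convergence ball, the second shows that its constants cannot be improved, and the third deals with a fixed penalty.

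\begin{theorem}\label{th:conv}
Let $f$ be a majorant function and let $x_*\in\Omega$ be a stationary point of \eqref{eq:p} with $F'(x_*)$ invertible. Put
\[
\beta:=\|F'(x_*)^{-1}\|,\qquad\kappa:=\beta\|F'(x_*)\|,\qquad\lambda:=\beta^2\|F'(x_*)^*F(x_*)\|,
\]
and $\delta:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}$. Assume that \eqref{eq:ai} holds for $x\in B(x_*,\delta)$ and that
\begin{itemize}
\item[{\bf h3)}] $\lambda L<1$.
\end{itemize}
For $t\in[0,\nu)$ define
\[
q(t):=\frac{\lambda\,\omega(t)}{[1-\omega(t)]^2},\qquad
\Phi(t):=\max_{1\le z\le\kappa}\frac{1+\kappa^2}{z^2+\kappa^2}\,[z\,p(t)+q(t)],
\]
and let
\[
\rho:=\sup\{t\in(0,\nu):\Phi(t)<t\},\qquad r:=\min\{\rho,\delta\}.
\]
Then $r>0$. For every $x_0\in B(x_*,r)$ the sequence \eqref{eq:pgn} is well defined, stays in $B(x_*,r)$, converges to $x_*$ and satisfies
\[
\|x_{k+1}-x_*\|\le\Phi(\|x_k-x_*\|),\qquad k=0,1,\ldots.
\]
If $F(x_*)=0$, then $\Phi=Kp$.
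\end{theorem}

\begin{remark}
With $c=\|F(x_*)\|$ we have $\lambda\le\kappa c\beta$. Hence {\bf h3} holds when $\kappa c\beta L<1$, and
\[
\Phi\le Kp+q\le\frac{(\omega+\kappa)[e+(1+\sqrt2)c\beta\omega]+c\beta\omega}{(1-\omega)^2}.
\]
The radius of \cite{BG} is obtained by using the last expression in place of $\Phi$, so it is at most $r$.
\end{remark}

\begin{theorem}\label{th:opt}
Fix a majorant function $f$ and numbers $\kappa\ge1$, $\lambda\ge0$, and put $h:=\lambda L$. Each problem below has $\X=\Y=\R^2$, has the prescribed $\kappa$ and $\lambda$, and satisfies the hypotheses of Theorem~\ref{th:conv}, except for {\bf h3} in item {\bf iii}.
\begin{itemize}
\item[{\bf i)}] If $h<1$ and $\rho<d<\nu$, there are a problem with $\Omega=B(x_*,d)$ and a point $x_0\in\Omega$ such that $x_1\notin\Omega$. Consequently, if $\rho<R$, no larger number can replace $\rho$ in Theorem~\ref{th:conv}.
\item[{\bf ii)}] If $L>0$ and $h<1$, there is a problem with $\Omega=\R^2$ and $F$ quadratic for which the method has a fixed point at distance
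\[
d_\kappa:=\frac{4\sqrt{1-h}}{\kappa L}\,\sqrt{1+\frac{9(1-h)}{\kappa^2}}
\]
from $x_*$. Moreover, $\rho/d_\kappa\to1$ as $\kappa\to\infty$ with $f$ and $\lambda$ fixed.
\item[{\bf iii)}] If $h\ge1$ and $\varepsilon>0$, there is a problem with $\Omega=\R^2$ and $F$ quadratic for which $x_*$ is a strict local minimizer and the method has another fixed point in $B(x_*,\varepsilon)$.
\end{itemize}
The problems in {\bf ii} and {\bf iii} satisfy $\lambda=\kappa c\beta$.
\end{theorem}

For the third theorem, fix $f$, $J$ and a point $x_*$ with $0\in\partial J(x_*)$. Let $\mathcal F(\kappa)$ be the class of $C^1$ maps $F:B(x_*,R)\to\X$ such that $F(x_*)=0$, $F'(x_*)$ is invertible with condition number at most $\kappa$, and \eqref{eq:ai} holds on all of $B(x_*,R)$. The {\it worst-case radius} $r_J(\kappa)$ is the supremum of the numbers $t\le R$ such that \eqref{eq:pgn} is well defined and converges to $x_*$ for all $F\in\mathcal F(\kappa)$ and $x_0\in B(x_*,t)$. With $\inf\emptyset=+\infty$, put
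\[
m(t):=\inf\left\{\frac{2\ip{g}{x-x_*}}{\|g\|\,t^2}:\ \|x-x_*\|=t,\ g\in\partial J(x)\setminus\{0\}\right\},\qquad
\mu:=\liminf_{t\to0^+}m(t).
\]
Since $\partial J$ is monotone, $m\ge0$. We call $\mu\in[0,+\infty]$ the {\it curvature} of $J$ at $x_*$.

\begin{theorem}\label{th:curv}
Let $f$ be a majorant function and let $0\in\partial J(x_*)$.
\begin{itemize}
\item[{\bf i)}] If $\mu>L$, then $\inf_{\kappa\ge1}r_J(\kappa)>0$.
\item[{\bf ii)}] If $\mu<L$, then
\[
\liminf_{\kappa\to\infty}\ \kappa\,r_J(\kappa)=\frac4{L-\mu}.
\]
The lower limit is a limit if $m(t)\to\mu$ as $t\to0$. Both statements remain true if $\mathcal F(\kappa)$ is restricted to polynomial maps of degree at most two.
\end{itemize}
\end{theorem}

\begin{remark}
Let $J=\iota_C$, with $C$ closed and convex. At an interior point, $\mu=+\infty$. If a nontrivial segment $[x_*,y]\subset C$ lies in a supporting hyperplane, then $m(t)=0$ for small $t$. Thus, for $L>0$, we have $r_J(\kappa)\sim4/(\kappa L)$ at every boundary point of a box or an orthant in $\R^n$, $n\ge2$. If $\partial C$ is a $C^2$ hypersurface of $\R^n$ near $x_*\in\partial C$, Taylor's formula shows that $m(t)$ tends to its least principal curvature at $x_*$.
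\end{remark}

In all proofs we translate the variable so that $x_*=0$.

\subsection{The majorant function}

We begin with the monotonicity properties of $p$ and $\Phi$.

\begin{proposition}\label{pr:maj}
On $(0,\nu)$, the function $p(t)/t^2$ is positive and nondecreasing, and it tends to $L/2$ as $t\to0$. The function $\Phi(t)/t$ is continuous and strictly increasing, and it tends to $\lambda L$. Under {\bf h3} we have $\rho>0$, $\Phi(t)<t$ on $(0,\rho)$ and $\Phi(t)>t$ on $(\rho,\nu)$, and $\rho<R$ implies $\rho<\nu$.
\end{proposition}
\begin{proof}
The first claim follows from Proposition~\ref{pr:conv} and the identity
\[
\frac{e(t)}{t^2}=\int_0^1\frac{\omega(t)-\omega(\tau t)}t\,d\tau .
\]
So $p(t)/t$ increases strictly from $0$. By Proposition~\ref{pr:conv} with $\tau=0$, $q(t)/t$ is nondecreasing and tends to $\lambda L$. Taking the maximum over the compact interval $[1,\kappa]$ gives the claims on $\Phi$ and the positivity of $\rho$. Finally, if $\nu<R$, then $\omega(\nu)=1$ and $\Phi(t)\to\infty$ as $t\to\nu$, so $\rho<\nu$.
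\end{proof}

\subsection{Relationship of the majorant function with the function $F$}

Call a $C^1$ map $G$, defined on a ball of $\X$ centered at $0$ and with values in $\X$, {\it normalized} if $G(0)=0$, $G'(0)=I$ and
\begin{equation}\label{eq:norm}
\|G'(x)-G'(\tau x)\|\le\omega(\|x\|)-\omega(\tau\|x\|),\qquad\tau\in[0,1],
\end{equation}
for all $x$ in its domain with $\|x\|<R$. With $A:=F'(0)$, condition \eqref{eq:ai} says exactly that
\[
F=F(0)+AG,\qquad G\ \text{normalized}.
\]
We put $W:=A^*A$ and $g_*:=-A^*F(0)$. At a point $x$ with $t=\|x\|<\nu$ we use the notation
\[
Q:=G'(x),\qquad E:=Qx-G(x),\qquad N:=Q^{-1}E=x-Q^{-1}G(x).
\]
Since $E=\int_0^1[G'(x)-G'(\tau x)]x\,d\tau$, inequality \eqref{eq:norm} gives
\begin{equation}\label{eq:basic}
\|Q-I\|\le\omega(t)<1,\qquad\|E\|\le e(t),\qquad\|N\|\le p(t).
\end{equation}
In particular $Q$ and $F'(x)=AQ$ are invertible, and \eqref{eq:opt} reads
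\begin{equation}\label{eq:g}
g:=Q^*[g_*+W(E-Qx_+)]\in\partial J(x_+).
\end{equation}

\begin{lemma}\label{lem:step}
Under the hypotheses of Theorem~\ref{th:conv}, if $t=\|x\|<\min\{\nu,\delta\}$, then $\|x_+\|\le\Phi(t)$.
\end{lemma}
\begin{proof}
We may assume $y:=Qx_+\ne0$. By \eqref{eq:basic}, $\|x_+\|\le\|y\|/(1-\omega(t))$. As $g_*\in\partial J(0)$, monotonicity gives $\ip{g-g_*}{x_+}\ge0$, that is,
\[
\ip{Wy}y\le\ip E{Wy}+\ip{g_*}{(Q-I)x_+}\le e(t)\|Wy\|+\frac{\|g_*\|\,\omega(t)}{1-\omega(t)}\|y\|.
\]
We have $I\le\beta^2W\le\kappa^2I$. Put $z:=\beta^2\|Wy\|/\|y\|\ge1$. Multiplying by $\beta^2/\|y\|$ and using Lemma~\ref{lem:kant}\,{\bf i}, we get
\[
\frac{z^2+\kappa^2}{1+\kappa^2}\,\|y\|\le z\,e(t)+\frac{\lambda\omega(t)}{1-\omega(t)},
\qquad\text{so}\qquad
\|x_+\|\le\frac{1+\kappa^2}{z^2+\kappa^2}\,[z\,p(t)+q(t)].
\]
The last expression is nonincreasing for $z\ge\kappa$, so it is at most $\Phi(t)$.
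\end{proof}

The examples need a converse of \eqref{eq:basic}. The next lemma shows that, along one ray, the full derivative of a normalized map can be prescribed almost freely.

\begin{lemma}\label{lem:real}
Let $0<t<\nu$, let $u$ be a unit vector, and let $M:[0,t]\to\mathcal L(\X)$ be smooth with $\|M(s)\|\le1$. There are smooth normalized maps $G:\X\to\X$ whose pairs $(Q,E)$ at $x=tu$ come arbitrarily close to
\begin{equation}\label{eq:pair}
\Big(I+\int_0^tM(s)\,\omega'(s)\,ds,\ \int_0^ts\,M(s)u\,\omega'(s)\,ds\Big).
\end{equation}
\end{lemma}
\begin{proof}
Since $\omega'$ is positive and monotone, it can be approximated in $L^1(0,t)$ by functions $\varphi\in C_c^\infty(0,t)$ that satisfy $0\le\varphi\le\vartheta\omega'$ for some $\vartheta<1$. Fix such a $\varphi$. Put $\tilde M:=\varphi M$, extended by zero, and $D(s):=\int_0^s\tilde M$. For $\varepsilon>0$ define $\chi:u^\perp\to u^\perp$ by
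\[
\chi(w):=\frac{w}{\sqrt{1+\|w\|^2/\varepsilon^2}}.
\]
Then $\chi(0)=0$, $\chi'(0)=I$, $\|\chi'(w)\|\le1$, $\|\chi(w)\|\le\varepsilon$ and $\|\chi'(w)w\|\le\varepsilon$. For $x=su+y$ with $y\perp u$, let $G(x):=x$ if $s\le0$, and
\[
G(x):=x+\int_0^sD(\xi)u\,d\xi+sD(s)\chi(y/s)\qquad\text{if }s>0.
\]
Since $D$ vanishes near $0$, $G$ is smooth and equals the identity near the origin. For $s>0$ and $w=y/s$,
\[
G'(x)=I+D(s)P_w+\big[D(s)(\chi(w)-\chi'(w)w)+s\tilde M(s)\chi(w)\big]\ip u\cdot,
\]
where $P_w$ fixes $u$ and equals $\chi'(w)$ on $u^\perp$, so that $\|P_w\|\le1$. Along a ray from the origin $w$ is constant, and the derivative of $G'(x)$ with respect to $s$ has norm at most
\[
\varphi(s)+\varepsilon\big(3\|\tilde M(s)\|+s\|\tilde M'(s)\|\big).
\]
This vanishes off the support of $\varphi$. On that support $\omega'-\varphi$ is bounded away from zero, so the expression is at most $\omega'(s)$ if $\varepsilon$ is small. By Proposition~\ref{pr:conv}, for $0<s\le\|x\|<R$,
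\[
\|G'(x)-G'(\tau x)\|\le\omega(s)-\omega(\tau s)\le\omega(\|x\|)-\omega(\tau\|x\|).
\]
Thus $G$ is normalized. At $x=tu$ we have $Q=I+D(t)$ and, integrating by parts, $E=\int_0^ts\tilde M(s)u\,ds$. These tend to \eqref{eq:pair} as $\varphi\to\omega'$ in $L^1(0,t)$.
\end{proof}

\subsection{Relationship of the majorant function with the penalty $J$}

In this part $F(0)=0$ and $0\in\partial J(0)$. Then $N$ is the Newton iterate of $x$, and $x_+=\prox_J^{H(x)}(N)$. We put
\[
\theta(t):=\frac{1-\omega(t)}{K\,[1+\omega(t)]},\qquad 0\le t<\nu .
\]

\begin{lemma}\label{lem:curv}
Let $F\in\mathcal F(\kappa)$ and $t=\|x\|<\nu$.
\begin{itemize}
\item[{\bf i)}] Suppose that $x':=\prox_J^{H(x)}(y)\ne y$. Let $g:=H(x)(y-x')\in\partial J(x')$ and $n:=g/\|g\|$. Then $\ip n{y-x'}\ge\theta(t)\|y-x'\|$.
\item[{\bf ii)}] If $t'>p(t)$ and $p(t)<\frac12m(t')\,t'^2+\theta(t)[t'-p(t)]$, then $\|x_+\|<t'$.
\end{itemize}
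\end{lemma}
\begin{proof}
Let $v:=Q(y-x')$, so that $g=Q^*Wv$. By Lemma~\ref{lem:kant}\,{\bf i} and \eqref{eq:basic},
\[
\ip g{y-x'}=\ip{Wv}v\ge\frac{\|Wv\|\|v\|}K\ge\theta(t)\|g\|\|y-x'\|.
\]
This is {\bf i}. For {\bf ii}, suppose that $\|x_+\|\ge t'$. The continuous path $s\mapsto\prox_J^{H(x)}(sN)$, $s\in[0,1]$, joins $0$ to $x_+$. So for some $s$ it passes through a point $x'$ of norm $t'$. As $\|sN\|\le p(t)<t'$, item {\bf i} applies with $y=sN$ and gives
\[
p(t)\ge\ip n{sN}=\ip n{x'}+\ip n{sN-x'}\ge\tfrac12m(t')\,t'^2+\theta(t)[t'-p(t)],
\]
contrary to the hypothesis.
\end{proof}

\begin{corollary}\label{cor:low}
Let $0<t_0<\nu$ and $0\le\mu'<+\infty$, and suppose that $m\ge\mu'$ on $(0,t_0]$. If
\[
p(t_0)<t_0\qquad\text{and}\qquad p(t_0)<\tfrac12\mu't_0^2+\theta(t_0)[t_0-p(t_0)],
\]
then $r_J(\kappa)\ge t_0$.
\end{corollary}
\begin{proof}
For some $\vartheta\in(0,1)$, the inequalities
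\[
\frac{p(t)}t<\vartheta,\qquad\frac{p(t)}{t^2}<\frac{\mu'\vartheta^2}2+\frac{\theta(t)}t\Big[\vartheta-\frac{p(t)}t\Big]
\]
hold at $t=t_0$. By Proposition~\ref{pr:maj}, and since $\theta$ decreases, they hold on all of $(0,t_0]$. Lemma~\ref{lem:curv}\,{\bf ii} with $t'=\vartheta t$ now gives $\|x_+\|<\vartheta\|x\|$ whenever $0<\|x\|\le t_0$.
\end{proof}

In the opposite direction, suppose that the Newton step at $x$ makes an acute angle with a subgradient of $J$. Then a rescaling of the equations, which leaves \eqref{eq:ai} unchanged, makes $x$ stationary.

\begin{lemma}\label{lem:stat}
Let $G:\X\to\X$ be normalized, $0<t=\|x\|<\nu$, $g\in\partial J(x)\setminus\{0\}$ and $n:=g/\|g\|$. If
\begin{equation}\label{eq:stat}
\ip n{N-x}\ge\frac{1+\omega(t)}{1-\omega(t)}\,\frac tK,
\end{equation}
then $x$ is a fixed point of the method for some $F=AG\in\mathcal F(\kappa)$. In particular $r_J(\kappa)\le t$.
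\end{lemma}
\begin{proof}
Let $a:=G(x)$ and $b:=-(Q^*)^{-1}g$. Then
\[
\ip ab=\ip g{N-x}>0,\qquad\|a\|\le[1+\omega(t)]\,t,\qquad\|b\|\le\frac{\|g\|}{1-\omega(t)}.
\]
So \eqref{eq:stat} gives $\|a\|\|b\|\le K\ip ab$. Take $W$ from Lemma~\ref{lem:kant}\,{\bf ii} and let $F:=W^{1/2}G$. Then $F\in\mathcal F(\kappa)$ and $-F'(x)^*F(x)=-Q^*Wa=g$.
\end{proof}

\subsection{Proof of Theorems \ref{th:conv}, \ref{th:opt} and \ref{th:curv}}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
We have $r>0$ by Proposition~\ref{pr:maj} and because $\Omega$ is open. The point $x_*=0$ is fixed, so let $0<\|x_0\|<r$ and put $\vartheta:=\Phi(\|x_0\|)/\|x_0\|<1$. If $\|x_k\|\le\|x_0\|$, then $x_{k+1}$ is defined, and Lemma~\ref{lem:step} and Proposition~\ref{pr:maj} give
\[
\|x_{k+1}\|\le\Phi(\|x_k\|)\le\vartheta\|x_k\|.
\]
The assertions on $\{x_k\}$ follow by induction. If $F(0)=0$, then $q=0$, and the maximum defining $\Phi$ is attained at $z=\kappa$, where it equals $Kp$.
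\end{proof}

\begin{remark}
Theorem~\ref{th:conv} extends to the setting of \cite{BG}, in which $F'(x_*)$ is only injective with closed image $V$. Define $A:\X\oplus V^\perp\to\Y$ by $A(x,y):=F'(x_*)x+\|F'(x_*)\|y$. This is an isomorphism with $\|A\|=\|F'(x_*)\|$ and $\|A^{-1}\|=\|F'(x_*)^\dagger\|$. Use $A$ in place of $F'(x_*)$ in the definitions of $\beta$, $\kappa$ and $\lambda$, and $A^{-1}$ in place of $F'(x_*)^{-1}$ in \eqref{eq:ai}. The resulting condition is still implied by \eqref{eq:old}. The proofs of Lemma~\ref{lem:step} and Theorem~\ref{th:conv} apply with $I$ replaced by the inclusion of $\X$, since they need only $\|Qv\|\ge[1-\omega(t)]\|v\|$ and not the surjectivity of $Q$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
Throughout, $A=\operatorname{diag}(1,\kappa)$ and $W=A^2$, so that $\beta=1$.

{\bf i)} By Proposition~\ref{pr:maj} there is $t\in(0,d)$ with $\Phi(t)>d$. Let $z\in[1,\kappa]$ attain the maximum in $\Phi(t)$, and choose a unit vector $v$ with $\|Wv\|=z$. By Lemma~\ref{lem:kant}\,{\bf i}, $\ip{Wv}v=(z^2+\kappa^2)/(1+\kappa^2)$. For a normalized $G$, consider
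\[
F:=\lambda A^{-1}v+AG,\qquad J:=-\lambda\ip v\cdot+\iota_{\R v},\qquad x_0:=tu,\quad u:=-Wv/z.
\]
Here $g_*=-\lambda v\in\partial J(0)$, so the problem has the required constants. The next iterate has the form $x_1=t'v$, and \eqref{eq:g} means that $\ip{g-g_*}v=0$. Therefore
\[
t'=\frac{\ip E{WQv}+\lambda\ip v{(I-Q)v}}{\ip{WQv}{Qv}}.
\]
By Lemma~\ref{lem:real} with $M\equiv-I$, the pair $(Q,E)$ can be taken arbitrarily close to $([1-\omega(t)]I,\,-e(t)u)$. At this limit the quotient equals
\[
\frac{[1-\omega(t)]\,e(t)z+\lambda\omega(t)}{[1-\omega(t)]^2\ip{Wv}v}=\Phi(t)>d.
\]
So $t'>d$ for a suitable $G$, and we restrict $F$ to $B(0,d)$. If $\rho<R$, then $\rho<\nu$, and $d$ can be taken as close to $\rho$ as we wish. Since $\delta=d$, the last assertion of {\bf i} follows.

{\bf ii)} and {\bf iii)} Let $c:=\lambda/\kappa$. For a parameter $a>0$ and $x=(\xi,\eta)$, define
\[
F(x):=\Big(\xi,\ c+\kappa\big(\eta-\tfrac L2\xi^2\big)\Big),\qquad J(x):=-\lambda\eta+\iota_{\{\kappa\eta=a\xi\}}(x).
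\]
The derivative $F'$ is invertible everywhere, $F'(0)=A$, and $g_*=(0,-\lambda)\in\partial J(0)$. The left-hand side of \eqref{eq:ai} equals $L(1-\tau)|\xi|$, so \eqref{eq:ai} holds by Proposition~\ref{pr:conv}. On the line $\kappa\eta=a\xi$ the objective is
\[
\phi(\xi)=\tfrac12\xi^2+\tfrac12\big(c+a\xi-\tfrac12\kappa L\xi^2\big)^2-ca\xi,
\]
and the stationary points of the problem correspond to the zeros of
\begin{equation}\label{eq:phi}
\phi'(\xi)=\xi\,\big[1-h+(a-s/2)(a-s)\big],\qquad s:=\kappa L\xi .
\end{equation}
The point with parameter $s>0$ has norm $s\sqrt{1+a^2/\kappa^2}/(\kappa L)$.

If $h\ge1$, take a small $s>0$ and choose $a\in[s,s+\sqrt{h-1}]$ with $(a-s/2)(a-s)=h-1$. Then $\phi''(0)=1-h+a^2>0$, so $0$ is a strict local minimizer. The other stationary point tends to $0$ with $s$. This proves {\bf iii}.

If $h<1$, take $a=3\sqrt{1-h}$. The bracket in \eqref{eq:phi} vanishes at $s=4\sqrt{1-h}$, which gives a fixed point at distance $d_\kappa$. Here $\delta=R\ge\rho$, so Theorem~\ref{th:conv} forces $\rho\le d_\kappa$. On the other hand, maximizing over all real $z$ gives
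\[
\Phi(t)\le\frac{1+\kappa^{-2}}2\Big(q(t)+\sqrt{q(t)^2+\kappa^2p(t)^2}\Big).
\]
Fix $s>0$ and let $t=s/(\kappa L)$. As $\kappa\to\infty$, $q(t)/t\to h$ and $\kappa p(t)/t\to s/2$. Hence
\[
\limsup_{\kappa\to\infty}\frac{\Phi(t)}t\le\frac{h+\sqrt{h^2+s^2/4}}2,
\]
which is less than $1$ when $s<4\sqrt{1-h}$. So $\liminf\kappa L\rho\ge4\sqrt{1-h}$, and $\rho/d_\kappa\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:curv}]
{\bf i)} Fix $\mu'\in(L,\mu)$. As $p(t)/t^2\to L/2$, there is a small $t_0$ with $m\ge\mu'$ on $(0,t_0]$ and $p(t_0)<\min\{t_0,\mu't_0^2/2\}$. Corollary~\ref{cor:low} gives $r_J(\kappa)\ge t_0$ for every $\kappa$.

{\bf ii)} First let $0<a<4/(L-\mu)$. Choose $\mu'\ge0$ such that $L<\mu'+4/a$ and $m\ge\mu'$ near $0$; one takes $\mu'=0$ if $\mu=0$, and $\mu'$ slightly below $\mu$ otherwise. For $t_0=a/\kappa$ and $\kappa\to\infty$,
\[
\frac{p(t_0)}{t_0^2}\to\frac L2,\qquad\frac{\theta(t_0)[t_0-p(t_0)]}{t_0^2}\to\frac2a.
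\]
By Corollary~\ref{cor:low}, $\kappa\,r_J(\kappa)\ge a$ for all large $\kappa$.

Now let $a>4/(L-\mu)$, and let $t_j\to0$ satisfy $m(t_j)\to\mu$. Choose points $x_j=t_ju_j$, with $\|u_j\|=1$, and nonzero $g_j\in\partial J(x_j)$ such that $n_j:=g_j/\|g_j\|$ satisfies $2\ip{n_j}{x_j}/t_j^2\to\mu$. The quadratic map
\[
G_j(y):=y+\tfrac L2\ip{u_j}y^2\,n_j
\]
is normalized by Proposition~\ref{pr:conv}. At $x_j$ it has $E=\frac12Lt_j^2n_j$ and $Qn_j=(1+Lt_j\ip{u_j}{n_j})n_j$. Therefore
\[
\ip{n_j}{N-x_j}=\frac{Lt_j^2}{2(1+Lt_j\ip{u_j}{n_j})}-\ip{n_j}{x_j}\sim\frac{L-\mu}2\,t_j^2.
\]
For $\kappa_j:=a/t_j$, the right-hand side of \eqref{eq:stat} is asymptotic to $2t_j^2/a$, and $2/a<(L-\mu)/2$. So Lemma~\ref{lem:stat} gives $\kappa_j\,r_J(\kappa_j)\le a$ for large $j$, by means of a quadratic $F$. This proves the formula for the lower limit. If $m(t)\to\mu$, every sequence $t_j\to0$ is admissible, and hence so is every sequence $\kappa_j\to\infty$.
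\end{proof}

\section{Special cases}\label{sec:sp}

We now specialize to the two majorant functions considered in \cite{BG}. For the first one we also settle the case $\mu=L$ for a ball constraint.

\subsection{Results under a Lipschitz condition}

Let $f(t)=Lt^2/2-t$ on $[0,+\infty)$, with $L>0$. The right-hand side of \eqref{eq:ai} is then $L(1-\tau)\sigma(x)$, and
\[
\omega(t)=Lt,\qquad p(t)=\frac{Lt^2}{2(1-Lt)}.
\]
For $F(x_*)=0$, solving $Kp(t)=t$ shows that the optimal constant of Theorems~\ref{th:conv} and \ref{th:opt} is
\[
\rho=\frac4{(\kappa+4+\kappa^{-1})L}.
\]
At $\kappa=1$ this is Newton's radius $2/(3L)$.

\begin{theorem}\label{th:ball}
Let $\dim\X\ge2$ and $f(t)=Lt^2/2-t$. Let $J=\iota_C$, where $C$ is a closed ball of radius $1/\mu$ with $x_*\in\partial C$.
\begin{itemize}
\item[{\bf i)}] If $\mu<L$, then $r_J(\kappa)\sim4/[(L-\mu)\kappa]$ as $\kappa\to\infty$.
\item[{\bf ii)}] If $\mu>L$, then $r_J(\kappa)\ge L^{-1}\min\{2/3,\,1-L/\mu\}$ for all $\kappa\ge1$.
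\item[{\bf iii)}] If $\mu=L$, then $r_J(\kappa)\sim L^{-1}\big(48/(\kappa\log\kappa)\big)^{1/3}$ as $\kappa\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $C=B[-n_0/\mu,1/\mu]$ with $\|n_0\|=1$. Nonzero subgradients exist only at points $x\in\partial C$, where they are the positive multiples of the unit vector $n(x):=n_0+\mu x$. On $\partial C$ we have $\ip{n_0}x=-\mu\|x\|^2/2$, so
\begin{equation}\label{eq:sphere}
\ip{n(x')}x=\mu\big(\ip{x'}x-\tfrac12\|x\|^2\big),\qquad x,x'\in\partial C.
\end{equation}
Hence $m(t)=\mu$ for $t\le2/\mu$, and $m(t)=+\infty$ for larger $t$. Item {\bf i} now follows from Theorem~\ref{th:curv}. Item {\bf ii} follows from Corollary~\ref{cor:low}, since $p(t)<\min\{t,\mu t^2/2\}$ when $0<Lt<\min\{2/3,1-L/\mu\}$.

For {\bf iii}, rescale the variable so that $L=\mu=1$, and put
\[
t_\kappa:=\Big(\frac{48}{\kappa\log\kappa}\Big)^{1/3},\qquad\ell(t):=\frac{t^3}8\log\frac1t.
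\]
The function $\ell$ increases near $0$, and $\ell(at_\kappa)\sim2a^3/\kappa$ for every fixed $a>0$. Below, $O(\cdot)$ refers to $t\to0$, with absolute constants. Both for $T=t^2/2$ and for $T=p(t)$,
\begin{equation}\label{eq:S}
S(T):=\int_0^t\sqrt{s^2+T^2}\,ds=\frac t2\sqrt{t^2+T^2}+\frac{T^2}2\operatorname{arsinh}\frac tT=\frac{t^2}2+t\,\ell(t)+O(t^4).
\end{equation}

{\it Upper bound for the radius.} Fix $a>1$, let $t=at_\kappa$, and take $x=tu\in\partial C$ with $\|u\|=1$. By \eqref{eq:sphere},
\[
n:=n(x)=\tfrac t2\,u+\sqrt{1-t^2/4}\;v
\]
for a unit vector $v\perp u$. With $T=t^2/2$, define operators of norm one by
\[
M(s)w:=\frac{\ip{su-Tv}w}{\sqrt{s^2+T^2}}\;v,
\]
and let $\zeta:=\int_0^tT(s^2+T^2)^{-1/2}ds\in(0,t]$. The pair $(Q,E)$ given by \eqref{eq:pair} satisfies $Qv=(1-\zeta)v$ and $E=[S(T)-T\zeta]v$. Since $S(T)\ge T$, the vector $N=Q^{-1}E$ is a positive multiple of $v$ with
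\[
\|N\|=\frac{S(T)-T\zeta}{1-\zeta}\ge S(T).
\]
By \eqref{eq:sphere} and \eqref{eq:S},
\[
\ip n{N-x}\ge\sqrt{1-t^2/4}\;S(T)-\frac{t^2}2=t\,\ell(t)+O(t^4)\sim a^3\,\frac{2t}\kappa.
\]
The right-hand side of \eqref{eq:stat} is asymptotic to $2t/\kappa$. So for large $\kappa$ this pair satisfies \eqref{eq:stat} strictly, and by Lemma~\ref{lem:real} the pair of some normalized map does too. Lemma~\ref{lem:stat} gives $r_J(\kappa)\le at_\kappa$.

{\it Lower bound for the radius.} Fix $a\in(0,1)$ and put $\bar t:=at_\kappa$, with $\kappa$ so large that $\bar t\le1/4$. Let $F\in\mathcal F(\kappa)$, and consider a step from $x=tu$, where $\|u\|=1$ and $0<t\le\bar t$. Write $t':=\|x_+\|$. Since $p(t)<(1+t)^2t^2/2$, Lemma~\ref{lem:curv}\,{\bf ii} gives
\begin{equation}\label{eq:any}
t'<(1+t)\,t .
\end{equation}
Call the step {\it free} if $x_+=N$, and {\it active} otherwise. A free step has $t'\le p(t)\le t/4$. An active step ends on $\partial C$, by \eqref{eq:prox}. We claim that an active step which starts on $\partial C$ is a contraction.

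Consider such a step and put $n:=n(x_+)$. By \eqref{eq:sphere} and \eqref{eq:any}, $|\ip nu|\le t'+t/2\le2t$. We first show that
\begin{equation}\label{eq:nN}
\ip nN\le S(p(t))+\tfrac52\,t^2p(t).
\end{equation}
We may assume $N\ne0$, and we put $d:=\big\|N/\|N\|-n\big\|$. The map $D(s):=G'(su)-I$ is $1$-Lipschitz by \eqref{eq:norm}. Integration by parts gives the Riemann-Stieltjes representation
\[
N=E-(Q-I)N=\int_0^t dD(s)\,(su-N),
\qquad\text{so}\qquad\|N\|\le\int_0^t\|su-N\|\,ds.
\]
Splitting $N$ into its components along $u$ and $u^\perp$, we find
\[
\|su-N\|\le\sqrt{s^2+\|N\|^2}+|\ip uN|\le\sqrt{s^2+p(t)^2}+\|N\|(d+2t).
\]
Hence $\|N\|(1-td)\le S(p(t))+2t^2p(t)$. Since
\[
\ip nN=\|N\|(1-d^2/2)\le\|N\|(1-td+t^2/2),
\]
inequality \eqref{eq:nN} follows.

On the other hand, \eqref{eq:sphere} and Lemma~\ref{lem:curv}\,{\bf i} give $\ip nN\ge t'^2/2+\theta(t)[t'-p(t)]$. Together with \eqref{eq:nN} and \eqref{eq:S}, this yields
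\[
\frac{t'^2}2+\theta(t)t'\le\frac{t^2}2+t\,\Big[\theta(t)\frac{p(t)}t+\ell(t)+O(t^3)\Big].
\]
Fix $b\in(a^3,1)$. Uniformly in $t\in(0,\bar t\,]$, as $\kappa\to\infty$, we have $\kappa\theta(t)\to2$, $p(t)/t\to0$, $\kappa t^3\to0$ and $\kappa\ell(t)\le2a^3+o(1)$. So for large $\kappa$ the bracket is at most $b\,\theta(t)$, and
\[
(t-t')\Big(\frac{t+t'}2+\theta(t)\Big)\ge(1-b)\,\theta(t)\,t .
\]
For large $\kappa$ the second factor on the left is at most $1$, and $\theta(t)\ge1/\kappa$. Thus $t'\le[1-(1-b)/\kappa]\,t$, which proves the claim.

Now let $\|x_0\|<\bar t/(1+\bar t)$. By \eqref{eq:any}, $\|x_1\|\le\bar t$. Within $B[0,\bar t\,]$, a free step divides the norm by at least $4$. An active step that follows a free one at most doubles the norm, by \eqref{eq:any}, so the two together at least halve it. An active step that follows an active one starts on $\partial C$, and multiplies the norm by at most $1-(1-b)/\kappa$. By induction the iterates stay in $B[0,\bar t\,]$, and they converge to $0$. So $r_J(\kappa)\ge\bar t/(1+\bar t)$ for large $\kappa$. Letting $a\to1$ in the two bounds proves {\bf iii}.
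\end{proof}

\subsection{Results under Smale's condition}

For an analytic $F$ with $F'(x_*)$ invertible, we use Smale's constant in its original, invariant form
\[
\gamma(F):=\sup_{n>1}\left\|\frac{F'(x_*)^{-1}F^{(n)}(x_*)}{n!}\right\|^{1/(n-1)}.
\]

\begin{theorem}\label{th:smale}
Let $\gamma>0$, $f(t)=t/(1-\gamma t)-2t$ on $[0,1/\gamma)$, and $0\in\partial J(x_*)$.
\begin{itemize}
\item[{\bf i)}] If $F$ is analytic, $F(x_*)=0$, $F'(x_*)$ is invertible and $\gamma(F)\le\gamma$, then the conclusions of Theorem~\ref{th:conv} hold with
\[
\Phi(t)=\frac{K\gamma t^2}{1-4\gamma t+2\gamma^2t^2},\qquad\rho=\frac{K+4-\sqrt{(K+4)^2-8}}{4\gamma}.
\]
\item[{\bf ii)}] Theorem~\ref{th:curv} holds, with $L=2\gamma$, when $\mathcal F(\kappa)$ is restricted to analytic maps with $\gamma(F)\le\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
The function $f$ satisfies {\bf h1} and {\bf h2}, with $L=2\gamma$. On $B(x_*,\delta)$ the map $F$ is the sum of its Taylor series. With $t=\sigma(x)$, termwise differentiation bounds the left-hand side of \eqref{eq:ai} by
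\[
\sum_{n\ge2}n(\gamma t)^{n-1}(1-\tau^{n-1})=f'(t)-f'(\tau t).
\]
A computation gives $p(t)=\gamma t^2/(1-4\gamma t+2\gamma^2t^2)$, and $\rho$ is the least positive root of $Kp(t)=t$. This proves {\bf i}. The lower bounds for $r_J$ in Theorem~\ref{th:curv} pass to every subclass. The upper bounds were obtained with the quadratic maps $AG_j$, and $\gamma(AG_j)=L/2=\gamma$. This proves {\bf ii}.
\end{proof}

At $\kappa=1$ the radius in {\bf i} is Smale's $(5-\sqrt{17})/(4\gamma)$. As $\kappa\to\infty$ it is asymptotic to $2/(\kappa\gamma)$. By {\bf ii}, this is the true asymptotic radius for analytic systems already under one linear inequality constraint that is active at $x_*$, in dimension at least two.

\section{Final remark}

For zero residual, the loss in Theorem~\ref{th:curv} comes from the metric $H(x)$. The operator $\prox_J^I$ is nonexpansive and fixes $x_*$, so applying it to the Newton iterate keeps the error bound $p$ for all $J$ and $\kappa$.

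Three questions remain open. When \eqref{eq:ai} is required on all of $B(x_*,R)$, we have determined the worst-case radius only asymptotically in $\kappa$, because the example in Theorem~\ref{th:opt}\,{\bf i} uses a restricted domain. The case $\mu=L$ has been settled only for a ball and the Lipschitz majorant. Finally, Theorem~\ref{th:curv} has no counterpart yet for a fixed penalty and nonzero residual.

\end{document}
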